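# A Square-Root Law for the Recurrent Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Recurrent Neural Tangent Kernel (RNTK) describes the training of an infinitely wide recurrent neural network (RNN). Its activation and initialization variances control how it weights the time steps of its input. We determine the limit of this control. The task is to learn a sum of degree-$k$ functions of $T$ inputs on the sphere $\mathbb S^d$, where $k$ is at least a large power of $T$. For $d\ge4$, the best single-layer ReLU RNTK solves it at cost $k^{(2+o(1))\sqrt{dT}}$. If the activation may also be designed, subject to a condition on the forward variances, the optimal cost is $k^{(\sqrt2+o(1))\sqrt{dT}}$. For every $d\geq1$, both exponents have order $\sqrt T$. Cost means squared kernel norm, which bounds the training time from below. One non-recurrent layer in front of the RNN reduces it to $O(T^4k^{d+1})$.

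## 1 Introduction

Alemohammad, Wang, Balestriero and Baraniuk [1] derived the RNTK and studied its sensitivity to the input at each time step. They proposed to choose the hyperparameters so that this sensitivity is flat in time, or so that it favors the steps known to matter. For feedforward networks such tuning is very powerful: the choice of activation produces essentially any dot-product kernel [2]. How much can it achieve in a recurrent network?

***We give matching upper and lower bounds on what tuning can do for the single-layer RNTK***, the kernel used in the experiments of [1]. Our target is the additive function

$$f^\star(x)=\frac1{\sqrt T}\sum_{t=1}^T Y(x_t),\tag{1}$$

where $Y$ is a spherical harmonic of degree $k$. The kernel may be tuned with full knowledge of $f^\star$, so lower bounds that count the dimension of a class of targets do not apply. We address three questions.

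***Q: Can an RNTK resolve fine detail at every time step?*** Only at superpolynomial cost. Suppose the recurrence has gain $k^{-\alpha}$ per step. Carrying an early input to the output costs $k^{\alpha T}$. Separating the degree-$k$ part of an input from its predecessors costs $k^{d/\alpha}$. This heuristic suggests an exponent of order $\sqrt{dT}$. We prove such a bound for activations that need not have any single meaningful gain.

***Q: Does the activation matter?*** It changes the exponent by a factor of exactly $\sqrt2$. An optimal activation uses the convergence of the forward variance as a clock, and so makes the gain depend on time although the weights are tied.

***Q: Is flat sensitivity the right goal?*** Not for this task. At the ReLU value $\sigma_w=\sqrt2$ singled out in [1], the exponent is linear in $T$.

Our contributions, stated for $d\ge4$, are the following.

**[C1]** A lower bound with exponent $\sqrt{2dT}$, uniform over activations and variances (Section 3.1).

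**[C2]** A smooth activation that attains it (Section 3.2).

**[C3]** The exact exponent $2\sqrt{dT}$ for ReLU, with explicit optimal variances (Section 3.3).

**[C4]** A two-layer RNTK with polynomial cost, which gives a superpolynomial depth separation in the kernel regime (Sections 3.4 and 4).

## 2 Background and Related Work

**Notation.** Inputs are sequences $x=(x_1,\dots,x_T)$ of unit vectors in $\mathbb R^m$, and $d=m-1\ge1$ is fixed. The norm $\|\cdot\|$ is the $L^2$ norm for the uniform distribution on $(\mathbb S^d)^T$. We take $\|Y\|=1$ and $k\geq1$, so $\|f^\star\|=1$. For two sequences, $z_t=\langle x_t,x_t'\rangle$ and $z_0=1_{x=x'}$. We write $a_+=\max(a,0)$. Unless stated otherwise, the constants $c,C>0$ depend only on $d$.

**The RNTK.** Let $\sigma_u,\sigma_v>0$ and $\sigma_w,\sigma_b,\sigma_h\ge0$. The single-layer RNTK of [1] with activation $\phi$ is given by

$$\Sigma_t=\sigma_w^2V_{t-1}+\frac{\sigma_u^2}{m}z_t+\sigma_b^2,\qquad 
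\Theta=\sigma_v^2\Big(V_T+\sum_{u=1}^T\sigma_w^{2(T-u)}\Sigma_u\prod_{s=u}^T\dot V_s\Big).\tag{2}$$

Here $V_0=\sigma_h^2z_0$, $V_t=\mathbb E\,\phi(g)\phi(g')$ and $\dot V_t=\mathbb E\,\phi'(g)\phi'(g')$. The pair $(g,g')$ is centered Gaussian with covariance $\Sigma_t$ and variances $q_t=\Sigma_t(x,x)$. We assume that $\phi$ is nonzero and locally absolutely continuous, with $\phi,\phi'\in L^2(\mathcal N(0,q_t))$ for all $t$.

**Definition 1.** A single-layer RNTK is *admissible* if at least one of the following holds:

1. $q_1\le q_2\le\dots\le q_T$, with any activation.
2. $\phi$ is ReLU, or is odd and monotone (such as erf or tanh), with any variances.

Case 2 contains every single-layer kernel considered in [1]. Case 1 contains every network started at a fixed point of the variance recursion. It also contains every network with $\sigma_h=0$ for which $q\mapsto\mathbb E_{g\sim\mathcal N(0,q)}\phi(g)^2$ is nondecreasing.

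**Eigenvalues.** Normalize the kernel to $\bar\Theta=\Theta/\Theta(x,x)$. By the Funk–Hecke formula, $x\mapsto Y(x_t)$ is an eigenfunction of its integral operator. We denote the eigenvalue by $\lambda_t$. It is the rate at which gradient flow on the population loss learns the $t$-th term of (1).

**Related work.** The closest positive results are those of Allen-Zhu and Li [3] and Wang et al. [4], who show that wide ReLU RNNs learn additive targets. Their bounds are polynomial in $T$ for constant degree, with an exponent that grows with the degree. Emami et al. [5] identify the geometric weighting of time steps in the kernel of a linear RNN. Trade-offs between memory and nonlinearity are familiar in reservoir computing [6], where capacity is limited by the number of units. Seleznova [7] locates the length at which finite linear recurrences leave their infinite-width limit. Our obstruction is present at infinite width.

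Geifman et al. [8] and Cagnetta et al. [9] estimate the spectra of hierarchical ReLU kernels on products of spheres. In [9], the decay exponent is set by the dimension of a receptive field, which anticipates Theorem 3(c) below. Those works fix the kernel and let $k$ grow. The exponent $\sqrt T$ appears only when the kernel is optimized for each $k$.

Our proofs use the correspondence between compositional kernels and branching processes [10, 11], and the size-biasing of trees [12].

## 3 The Square-Root Law

In Theorems 1–3, we fix $\varepsilon\in(0,1/2)$ and assume

$$T\ge C_0,\qquad k\ge T^{C_0},$$

where $C_0$ depends only on $d$ and $\varepsilon$. The activation and the variances may depend on $T$, $k$ and $Y$. We set $\nu=\min(1,d/4)$, so that $\nu=1$ for $d\ge4$. All proofs are in the Appendices.

### 3.1 A Lower Bound for Arbitrary Activations

**Theorem 1.** *Every admissible single-layer RNTK satisfies*
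$$\lambda_t<k^{-(1-\varepsilon)\sqrt{2\nu dT}}$$
*for at least $\varepsilon T$ time steps $t$.*

**Remarks.** No constant depends on the smoothness or growth of $\phi$. When $k=T^{C_0}$, the bound is $\exp(-\Omega(\sqrt T\log T))$, although the target has no interaction between time steps.

### 3.2 An RNTK That Attains the Bound

**Theorem 2.** *There is an admissible single-layer RNTK, with a smooth Lipschitz activation and $\sigma_h=0$, such that*
$$\lambda_t\ge k^{-(1+\varepsilon)\sqrt{2dT}}\qquad\text{for all }t.$$

**Remarks.** The construction realizes the gain $k^{-\sqrt{d/(2t)}}$ at time $t$. Early inputs pay more to reach the output, and the smaller gain lets them pay less for separation. The purpose of this activation is to show that Theorem 1 is sharp. It is not meant for practical use.

### 3.3 The Best Hyperparameters for ReLU

**Theorem 3.** *Let $\phi$ be ReLU.*

*(a) For all variances, $\lambda_t<k^{-2(1-\varepsilon)\sqrt{\nu dT}}$ for at least $\varepsilon T$ time steps.*

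*(b) If $\sigma_w^2=2k^{-\sqrt{d/T}}$, $\sigma_u^2=m$, $\sigma_b^2=4T^2-1$ and $\sigma_h=0$, then $\lambda_t\ge k^{-2(1+\varepsilon)\sqrt{dT}}$ for all $t$.*

*(c) If $\sigma_w\ge\sqrt2$, then $\lambda_t\le k^{-(1-\varepsilon)dt}$ for all $t\ge\varepsilon T$, whatever the other variances.*

**Remarks.** For $k$ polynomial in $T$, the value of $\sigma_w$ in (b) lies only $O(\log T/\sqrt T)$ below $\sqrt2$. This small change lowers the exponent from order $T$ to order $\sqrt T$. The bound in (c) is strongest for the most recent inputs, because they are mixed with the longest past.

### 3.4 An RNTK with One Non-Recurrent Layer

The multi-layer RNTK of [1, Appendix B.3] allows different variances in each layer. We define $\lambda_t$ for it in the same way.

**Theorem 4.** *For every $T$ there is a two-layer ReLU RNTK, with $\sigma_h=0$ and with $\sigma_w=0$ in the first layer, such that $\lambda_t\ge c\,T^{-4}k^{-d-1}$ for all $t$ and all $k\ge4$.*

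**Remarks.** A finite single-layer ReLU RNN can already divide the work in this way. Some units compute features of $x_t$, and two others accumulate their positive and negative contributions. Theorem 1 shows that an admissible single-layer kernel cannot imitate this division.

## 4 Consequences for Training

Take any $N$ training pairs $(x^i,y_i)$. Let $M=\frac1N\sum_i y_i^2$ and $\mathcal L(g)=\frac1{2N}\sum_i(g(x^i)-y_i)^2$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\bar\Theta$. We say that $g$ is *trained with budget $s$* if it is produced in one of three ways:

- Gradient flow on $\mathcal L$ in $\mathcal H$, run from zero for time $s$.
- $J$ steps of gradient descent from zero, with $JN\le s$ and step size at most the inverse of the largest eigenvalue of the Hessian.
- Ridge regression, which minimizes $2\mathcal L(g)+\|g\|_{\mathcal H}^2/s$.

**Corollary 1.** *Suppose $\lambda_t<k^{-A}$ for at least $\varepsilon T$ time steps. If $g$ is trained with budget $s$ and $\|g-f^\star\|^2\le\varepsilon/4$, then*
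$$sM\ge\|g\|_{\mathcal H}^2\ge\varepsilon k^A/4.$$
*Conversely, suppose $\sigma_h=0$ and $\lambda_t\ge k^{-A}$ for all $t$. Then $\|f^\star\|_{\mathcal H}^2\le k^A$, and ridge regression with budget $N$ on $N$ independent uniform noiseless samples has $\mathbb E\|g-f^\star\|^2\le4k^A/N$.*

The exponents of Section 3 are therefore the exponents of the budget needed to learn (1). The lower bound holds however much data is available.

## 5 Conclusions

For $d\ge4$, the optimal exponent for learning an additive target is $\sqrt{2dT}$ over admissible single-layer RNTKs and $2\sqrt{dT}$ over ReLU RNTKs. With a non-recurrent first layer it is bounded independently of $T$. We have not determined the leading constants for $d\le3$. Also open are inadmissible kernels, and the number of samples needed when the budget is unlimited.

## References

[1] S. Alemohammad, Z. Wang, R. Balestriero, R. Baraniuk. The recurrent neural tangent kernel. arXiv:2006.10246.

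[2] J. Simon, S. Anand, M. DeWeese. Reverse engineering the neural tangent kernel. ICML, 2022.

[3] Z. Allen-Zhu, Y. Li. Can SGD learn recurrent neural networks with provable generalization? arXiv:1902.01028.

[4] L. Wang, B. Shen, B. Hu, X. Cao. On the provable generalization of recurrent neural networks. arXiv:2109.14142.

[5] M. Emami, M. Sahraee-Ardakan, P. Pandit, S. Rangan, A. Fletcher. Implicit bias of linear RNNs. arXiv:2101.07833.

[6] J. Dambre, D. Verstraeten, B. Schrauwen, S. Massar. Information processing capacity of dynamical systems. Scientific Reports, 2012.

[7] M. Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113.

[8] A. Geifman, M. Galun, D. Jacobs, R. Basri. On the spectral bias of convolutional neural tangent and Gaussian process kernels. arXiv:2203.09255.

[9] F. Cagnetta, A. Favero, M. Wyart. What can be learnt with wide convolutional neural networks? arXiv:2208.01003.

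[10] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.

[11] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.

[12] R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. Annals of Probability, 1995.

[13] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564.

## A Proofs for Theorems 1, 3(a) and 3(c): Lower Bounds

In both this appendix and the next, $o(1)$ tends to zero as $C_0\to\infty$, uniformly over the kernel.

### A.1 Preliminary: Monomials on the Sphere

Let $\zeta_1,\dots,\zeta_T$ be independent copies of one coordinate $\zeta$ of a uniform point on $\mathbb S^d$. Let $P_k$ be the Gegenbauer polynomial of this sphere with $P_k(1)=1$. A kernel $K(z_1,\dots,z_T)$ has the eigenvalue
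$$\lambda_t[K]=\mathbb E\,K(\zeta_1,\dots,\zeta_T)P_k(\zeta_t)$$
at $Y(x_t)$. Put $\mu_k(n)=\mathbb E\,\zeta^nP_k(\zeta)$. A classical formula (see [8]) states that $\mu_k(n)=0$ unless $n=k+2i$ for an integer $i\ge0$, in which case

$$\mu_k(n)=2^{-n}\binom ni\prod_{l=0}^{k+i-1}\frac{l+1}{l+m/2}.$$

The factor $2^{-n}\binom ni$ is the probability that a simple random walk is at $k$ after $n$ steps. The product is at most $1$ and has order $(1+n)^{-(d-1)/2}$. Stirling's formula and Hoeffding's inequality give, for $n\geq1$ and $k\geq 0$,

$$0\le\mu_k(n)\le\min\big(Cn^{-d/2},\,e^{-k^2/(2n)}\big),\tag{3}$$

$$\mu_k(n)\ge ck^{-d}\quad\text{if }k^2\le n\le12k^2\text{ and }n\equiv k \pmod 2.\tag{4}$$

In particular, $\lambda_t[K]$ is monotone in the power series coefficients of $K$.

### A.2 The RNTK as a Size-Biased Tree

Let $c_t=\Sigma_t/q_t$ and $v_t=V_t(x,x)$. Expanding $\phi(\sqrt{q_t}\,\cdot)$ in Hermite polynomials gives
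$$V_t=v_t\Phi_t(c_t),\qquad \dot V_t=v_t\Phi_t'(c_t)/q_t,$$
where $\Phi_t$ is a probability generating function with finite mean [10, 11]. Put $a_t=\sigma_w^2v_{t-1}/q_t$ and $b_t=\sigma_u^2/(mq_t)$. Then
$$c_t=a_t\Phi_{t-1}(c_{t-1})+b_tz_t+(1-a_t-b_t),$$
with $\Phi_0(c_0)$ read as $z_0$.

Grow a random tree backward in time. The root has a $\Phi_T$-distributed number of children, which are the nodes at time $T$. Each node at time $t$ independently does one of three things:

- With probability $b_t$, it becomes an *input leaf*.
- With probability $a_t$, it has a $\Phi_{t-1}$-distributed number of children at time $t-1$. For $t=1$, it becomes a *state leaf* instead.
- Otherwise it has no children and is not counted as a leaf.

Let $Z_t$ be the number of nodes at time $t$, $n_t$ the number of input leaves among them, and $n_0$ the number of state leaves. Then $\Phi_T(c_T)=\mathbb Ez^n$, where $z^n=\prod_{t=0}^Tz_t^{n_t}$. Multiplying $c_u$ by an extra variable and differentiating at $1$ gives
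$$\mathbb E[Z_uz^n]=c_u\Phi_T'(c_T)\prod_{s=u}^{T-1}a_{s+1}\Phi_s'(c_s).$$
This is the $u$-th summand of (2) divided by $v_T$. Let $S=1+\sum_uZ_u$, and let $\mathbb P^*$ be the law with density $S/\mathbb ES$. We have shown that $\bar\Theta=\mathbb E^*z^n$. Since $z_0=0$ almost everywhere,

$$\lambda_t=\mathbb E^*\Big[1_{n_0=0}\,\mu_k(n_t)\prod_{u\ge1,\,u\ne t}\mu_0(n_u)\Big].\tag{5}$$

For $0\le u\le t$, let $w_{t,u}$ be the probability under $\mathbb P$ that the subtree of a node at time $t$ contains a leaf counted by $n_u$. Thus $w_{t,t}=b_t$, $w_{1,0}=a_1$, and in the remaining cases

$$w_{t,u}=a_t\big(1-\Phi_{t-1}(1-w_{t-1,u})\big).\tag{6}$$

The ratios $r_{t,u}=w_{t,u}/b_t$ take the place of the gain.

For ReLU, $\Phi_t$ is the arc-cosine function $\kappa_1$, with $\kappa_1(1)=1$ and $\kappa_1'=\kappa_0=1-\arccos(\cdot)/\pi$. Moreover $a_t=\rho q_{t-1}/q_t$ for $t\ge2$, where $\rho=\sigma_w^2/2$. We will use the elementary bounds

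$$\kappa_1(z)\ge z,\qquad \kappa_0(1-w)\ge1-\sqrt{w/2}.\tag{7}$$

**Lemma 1.** *Let $1\le u\le t\le T$.*

*(i) For ReLU, $\rho^{t-u}/(4T^2)\le r_{t,u}\le\rho^{t-u}$.*

*(ii) For every admissible RNTK, $b_t\le8T^2\max(b_u,w_{u,0})$.*

*Proof.* The map $h(w)=1-\kappa_1(1-w)$ is increasing, and $w(1-\sqrt{w/2})\le h(w)\le w$ by (7). Hence an iteration of (6) for ReLU ends at no more than its starting value times $\prod_s a_s$. To bound it from below, first divide the starting value by $2T^2$. All iterates are then at most $1/(2T^2)$, so each application of $h$ multiplies by at least $1-1/(2T)$. The result is at least $1/(4T^2)$ times the upper bound. Since $b_u\prod_{s=u+1}^ta_s=\rho^{t-u}b_t$, this proves (i).

Part (ii) is immediate if $q_u\le2Tq_t$. Otherwise we are in case 2 of Definition 1. There the map $q_s\mapsto q_{s+1}$ is nondecreasing, so the sequence $(q_s)$ is monotone, and it must be nonincreasing. For $s\le u$ we obtain
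$$1-a_s=(\sigma_u^2/m+\sigma_b^2)/q_s\le q_t/q_u\le1/(2T).$$
Thus $\prod_{s\le u}a_s\ge1/2$. For ReLU, the first paragraph gives $w_{u,0}\ge1/(8T^2)$. For odd $\phi$, we have $\Phi_s(0)=0$ and hence $\Phi_s(z)\le z$ on $[0,1]$. Then (6) gives $w_{u,0}\ge1/2$. As $b_t\le1$, (ii) follows. ∎

### A.3 The Cost of One Time Step

Set
$$R=(T\log k)^2,\qquad \beta=2-\log_k(72R^3)=2-o(1),\qquad \ell_{t,u}=-\log_k(6Rr_{t,u}),$$
where $\ell_{t,u}=+\infty$ is allowed. Define
$$F_t=\max_{t=s_0<s_1<\dots<s_j\le T}\ \sum_{i=1}^j\ell_{s_i,s_{i-1}}.$$
The empty chain $j=0$ is included. Therefore

$$F_t\ge0,\qquad F_u\ge\ell_{t,u}+F_t\quad(1\leq u<t).\tag{8}$$

**Lemma 2.** *Every admissible RNTK satisfies $\lambda_t\le k^{d+1-A_t}+k^{-T^2}$, where*
$$A_t=\nu F_t+\frac d2\sum_{u=1}^{t-1}\big(\beta-(\ell_{t,u})_+\big)_+.$$

*Proof.* Let $\mathcal F_s$ record the tree down to the nodes at time $s$, without the choices that those nodes make. Note that $\mathcal F_s$ grows as $s$ decreases.

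**Step 1: concentration.** Under $\mathbb P$, given $\mathcal F_s$, the $Z_s$ subtrees are independent and identically distributed. The variable $S$ is an $\mathcal F_s$-measurable term plus one nonnegative term for each subtree. So under $\mathbb P^*$ their conditional law is a mixture of product laws, each of which alters at most one subtree. Given $\mathcal F_s$, it follows that $n_u$ stochastically dominates $\mathrm{Bin}((Z_s-1)_+,w_{s,u})$ for $u\le s$, and that $n_s$ is dominated by $1+\mathrm{Bin}(Z_s,b_s)$.

Let $\mathcal G$ be the event that, for all $1\le s\le T$ and $0\le u\le s$,

$$w_{s,u}Z_s\le3\max(n_u,R),\qquad n_s\le2b_sZ_s+R.\tag{9}$$

If the first inequality fails, the first binomial has mean at least $2R$, and $n_u$ is below half of that mean. By Chernoff's bound this has probability at most $e^{-R/4}$. The second inequality fails with probability at most $e^{1-R}$, because $\mathbb Ee^{\mathrm{Bin}(Z,b)}\le e^{2bZ}$. Hence $\mathbb P^*(\mathcal G^c)\le3T^2e^{-R/4}$.

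Let $\mathcal A=\mathcal G\cap\{n_0=0,\ n_t\ge k^2/R\}$. When $n_t<k^2/R$, we have $\mu_k(n_t)\le e^{-R/2}$. From (3) and (5),

$$\lambda_t\le\mathbb E^*\Big[1_{\mathcal A}\prod_{u=1}^T\min(1,R/n_u)^{d/2}\Big]+k^{-T^2}.\tag{10}$$

**Step 2: earlier inputs.** On $\mathcal A$, (9) gives $b_tZ_t\ge k^2/(4R)$. Applying (9) again, for $u<t$,
$$\min(1,R/n_u)\le\min\Big(1,\frac{12R^2}{k^2r_{t,u}}\Big)\le k^{-(\beta-(\ell_{t,u})_+)_+}.$$
For every $u\geq1$, (9) also gives
$$\min(1,R/n_u)\le\pi_u:=\min\Big(1,\frac{3R}{b_uZ_u}\Big).$$
Let $\pi_-=\min_{u<t}\pi_u$, with $\pi_-=1$ if $t=1$, and put
$$X=1_{\mathcal A}\Big(\pi_-\prod_{s\ge t}\pi_s\Big)^2.$$
In (10), use the second bound for all $u\ge t$ and for one index attaining $\pi_-$. Use the first bound for the other indices. The single omitted term of $A_t$ is at most $d$, and $X^{d/4}\le X^\nu$. By Jensen's inequality,

$$\lambda_t\le k^{\,d-\frac d2\sum_{u<t}(\beta-(\ell_{t,u})_+)_+}\,(\mathbb E^*X)^\nu+k^{-T^2}.\tag{11}$$

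**Step 3: later inputs.** It remains to show that $\mathbb E^*X\le k^{1-F_t}$. This is clear if $F_t=0$. Otherwise take a maximizing chain with $j\ge1$, write $\tau=s_j$, and set
$$X'=1_{n_t\ge1}\prod_{i=1}^j\pi_{s_i}.$$
We now work under $\mathbb P$. We have
$$\mathbb P(n_s\ge1\mid\mathcal F_s)=1-(1-b_s)^{Z_s}\ge\tfrac12\min(1,b_sZ_s).$$
For $u<s$, a union bound over the nodes at time $s$ therefore gives
$$\pi_s\,\mathbb P(n_u\ge1\mid\mathcal F_s)\le r_{s,u}\min(b_sZ_s,3R)\le6Rr_{s,u}\,\mathbb P(n_s\ge1\mid\mathcal F_s).$$
Apply this successively at $s_1,\dots,s_j$, using that $\pi_{s'}$ is $\mathcal F_s$-measurable for $s'\ge s$. The result is

$$\mathbb E[X'\mid\mathcal F_\tau]\le k^{-F_t}\min(1,b_\tau Z_\tau).\tag{12}$$

Next we account for the bias $S$. The square in the definition of $X$ ensures that $X\le\pi_uX'$ for every $u\ge1$. We always have $\pi_uZ_u\le3R/b_u$. On $\mathcal A$, we also have $w_{u,0}Z_u\le3R$ by (9). So Lemma 1(ii) gives $\pi_uZ_u\le24RT^2/b_\tau$ on $\mathcal A$ for $u<\tau$. Consequently,
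$$SX\le\Big(1+\sum_{u\ge\tau}Z_u+\frac{24RT^3}{b_\tau}\Big)X'.$$
The bracket is $\mathcal F_\tau$-measurable. By (12),
$$\mathbb E[SX]\le k^{-F_t}\big(\mathbb ES+24RT^3\,\mathbb EZ_\tau\big)\le k^{1-F_t}\,\mathbb ES.$$
Inserting this in (11) proves the lemma. ∎

In particular,

$$\lambda_t\ge k^{-A}\ \text{ and }\ A\le T\quad\Longrightarrow\quad A_t\le A+d+2.\tag{13}$$

### A.4 Proof for Theorem 1

Let $A=(1-\varepsilon)\sqrt{2\nu dT}$ and $\mathcal T=\{t:\lambda_t\ge k^{-A}\}$. By (13), $F_t$ is finite on $\mathcal T$. By (8) and (13), every $t\in\mathcal T$ satisfies

$$\nu F_t+\frac d2\sum_{u\in\mathcal T,\,u<t}(\beta-|F_u-F_t|)_+\le A+d+2.\tag{14}$$

Thus the points $F_t$ lie in a bounded interval and cannot cluster. To count them, put $H=T^{1/4}$ and
$$\mathcal T_j=\{t\in\mathcal T:jH\le F_t<(j+1)H\},\qquad j\ge0.$$
The function $\sum_{t\in\mathcal T_j}1_{[F_t,F_t+\beta]}$ has integral $\beta|\mathcal T_j|$ and is supported in an interval of length $H+2$. Its squared $L^2$ norm is the left side below, so Cauchy–Schwarz gives
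$$\sum_{u,t\in\mathcal T_j}(\beta-|F_u-F_t|)_+\ge\frac{\beta^2|\mathcal T_j|^2}{H+2}.$$
Average (14) over a nonempty $\mathcal T_j$, keeping only pairs within $\mathcal T_j$. This yields
$$\nu jH+\frac d4\Big(\frac{\beta^2|\mathcal T_j|}{H+2}-\beta\Big)\le A+d+2.$$
With $A'=A+2d+2$, summation over $j$ gives
$$|\mathcal T|\le\frac{4(H+2)}{d\beta^2}\sum_{j\ge0}(A'-\nu jH)_+\le\frac{4(H+2)}{d\beta^2}\Big(A'+\frac{A'^2}{2\nu H}\Big)=\big((1-\varepsilon)^2+o(1)\big)T.$$
This is at most $(1-\varepsilon)T$. ∎

### A.5 Proof for Theorem 3(a) and 3(c)

Let $\alpha=(-\log_k\rho)_+$. Since $4T^2\le6R\le k$, Lemma 1(i) gives $(\ell_{t,u})_+\le\alpha(t-u)$. For $t<T$ it also gives $F_t\ge\alpha(T-t)-1$.

For (c), we have $\alpha=0$. Hence $A_t\ge d\beta(t-1)/2$, and Lemma 2 gives the claim.

For (a), consider the indices $T^{2/3}\le t\le3\varepsilon T/2$, of which there are at least $\varepsilon T$. If $\rho=0$, then $A_t=\infty$. Otherwise,
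$$A_t\ge\nu\alpha(T-t)-1+\frac d2\sum_{i=1}^{t-1}(\beta-\alpha i)_+.$$
If $\alpha\le\beta/t$, the sum is at least $\beta(t-1)/2$, so $A_t\ge cT^{2/3}$. If $\alpha>\beta/t$, the sum is at least $\beta^2/(2\alpha)-\beta$. The arithmetic–geometric mean inequality then gives
$$A_t\ge\beta\sqrt{\nu d(T-t)}-d-1.$$
Since $1-3\varepsilon/2>(1-\varepsilon)^2$, in all cases $A_t>2(1-\varepsilon)\sqrt{\nu dT}+d+2$. Now apply (13). ∎

## B Proofs for Theorems 2, 3(b) and 4: Constructions

### B.1 Preliminary: Three Estimates

**Lemma 3.** *Let $k\ge4$.*

*(i) Let $n$ be Poisson, or binomial with success probability at most $1/2$. If $\mathbb En\in[2k^2,8k^2]$, then $\mathbb E\mu_k(n)\ge ck^{-d}$.*

*(ii) Let $q\geq2$, and let $D=D(z_1,\dots,z_{t-1})$ satisfy $0\le D\le\min(q/2,q-2)$. Then*
$$\lambda_t\Big[\kappa_0\Big(1-\frac{1-z_t+D}{q}\Big)\Big]\ge cq^{-1/2}k^{-d-1}\,\mathbb Ee^{-8k^2D(\zeta_1,\dots,\zeta_{t-1})}.$$

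*(iii) For $k\ge T^{C_0}$ and $T\geq C_0$, uniformly in $\alpha>0$,*
$$\mathbb E\exp\Big(-12k^2\sum_{i=1}^Tk^{-\alpha i}(1-\zeta_i)\Big)\ge c\,k^{-(1+o(1))d/\alpha}.$$

*Proof.* (i) By Chebyshev's inequality, $n\in[k^2,12k^2]$ with probability at least $7/8$. Since $|\mathbb E(-1)^n|\le e^{-2\mathbb En}$, each parity has probability at least $3/8$. Apply (4).

(ii) The coefficients of $\kappa_0=\frac12+\frac1\pi\arcsin$ are nonnegative, and those of odd order $j$ are at least $cj^{-3/2}$. Fix $z_1,\dots,z_{t-1}$ and put $b=1/(q-D)$, so that $1/q\le b\le\min(2/q,1/2)$. The $j$-th power of the argument of $\kappa_0$ is
$$(1-D/q)^j(1-b+bz_t)^j.$$
Integration against $P_k(z_t)$ gives $(1-D/q)^j\,\mathbb E\mu_k(\mathrm{Bin}(j,b))\ge0$. For $j\in[2k^2q,4k^2q]$, this is at least $ce^{-8k^2D}k^{-d}$ by (i). The coefficients in that range sum to at least $c/(k\sqrt q)$.

(iii) We have $\mathbb Ee^{-s(1-\zeta)}\ge(1+Cs)^{-d/2}$ for $s\ge0$. For $s\le1$ this follows from Jensen's inequality, and for $s\ge1$ from $\mathbb P(1-\zeta\le1/s)\ge cs^{-d/2}$. Also, $1+x\le(1+1/T)\max(1,Tx)$ for $x\ge0$. Put $\beta'=\log_k(12CTk^2)=2+o(1)$. By independence, the expectation is at least
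$$e^{-d/2}k^{-\frac d2\sum_{i\ge1}(\beta'-\alpha i)_+}\ge e^{-d/2}k^{-d\beta'^2/(4\alpha)}.\qquad∎$$

### B.2 Proof for Theorem 2

Let $\alpha_t=\sqrt{d/(2t)}$ and $\rho_t=k^{-\alpha_t}$, and set $\rho_0=0$. The sequence $\rho_t$ is increasing.

**Step 1: a clock.** Fix a small $\delta>0$. Put $\tau_t=\sum_{i=0}^{t-1}\delta^{2i}$, $\tau_\infty=1/(1-\delta^2)$ and $\xi_j=\delta^{1/2-j}$. Let $\gamma_\tau$ be the density of $\mathcal N(0,\tau)$. As $\delta\to0$,
$$\frac{\gamma_{\tau_t}(\xi_j)}{\gamma_{\tau_\infty}(\xi_j)}=\sqrt{\frac{\tau_\infty}{\tau_t}}\exp\Big(-\frac{\delta^{1+2(t-j)}}{2\tau_t}\Big)\longrightarrow1_{t\ge j}.$$
Choose $\psi\in C_c^\infty(\mathbb R)$ as a sum of $T$ disjoint bumps. The $j$-th is centered at $\xi_j$, and its square has integral $(\rho_j-\rho_{j-1})/\gamma_{\tau_\infty}(\xi_j)$. If the bumps are narrow enough for each $\delta$, then
$$\chi_t:=\int\psi^2\gamma_{\tau_t}\longrightarrow\rho_t\qquad(\delta\to0).$$

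**Step 2: the network.** Take $\sigma_w=\sigma_v=1$, $\sigma_u^2=m$, $\sigma_b^2=B$, $\sigma_h=0$, and
$$\phi(g)=\delta g+\sqrt2\,\psi(g/\sqrt B)\Big(\frac{\sin\delta g}{\delta}+\frac{\sin2kg}{2k\sqrt T}\Big).$$
We let $B\to\infty$ with $\delta$, $T$ and $k$ fixed. The function $\phi(g)-\delta g$ is bounded uniformly in $B$, so $q_t/B\to\tau_t$. These limits increase strictly, and the kernel is admissible for large $B$.

Let $D_t=q_t-\Sigma_t$. Then $D_1=1-z_1$ and
$$D_{t+1}=1-z_{t+1}+\tfrac12\mathbb E(\phi(g)-\phi(g'))^2.$$
Suppose inductively that $D_t$ converges as $B\to\infty$. Write $g=U+W$ and $g'=U-W$, with independent centered Gaussians of variances $q_t-D_t/2$ and $D_t/2$. In the expectation above and in $\dot V_t$, we may replace $\psi((U\pm W)/\sqrt B)$ by $\psi(U/\sqrt B)$ and discard the derivative of this envelope. The error is $O(B^{-1/2})$.

By the Riemann–Lebesgue lemma, $\mathbb E[\psi(U/\sqrt B)^je^{i\omega U}]\to0$ for $\omega\ne0$ and $j=1,2$. Only terms that do not oscillate in $U$ survive. Since $\mathbb E\cos(2\omega W)=e^{-\omega^2D_t}$, the limits exist and satisfy
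$$\dot V_t=\delta^2+\chi_t\Big(e^{-\delta^2D_t}+\frac{e^{-4k^2D_t}}T\Big),$$
$$D_{t+1}=1-z_{t+1}+\delta^2D_t+\chi_t\Big(\frac{1-e^{-\delta^2D_t}}{\delta^2}+\frac{1-e^{-4k^2D_t}}{4k^2T}\Big).$$
By (2), $\Theta/B\to\delta^2\tau_T+\sum_u\tau_u\prod_{s\ge u}\dot V_s$.

Now let $\delta\to0$. The limiting kernel is
$$\Theta_\infty=\sum_{u=1}^T\prod_{s=u}^T\rho_s\Big(1+\frac{e^{-4k^2D_s}}T\Big),\qquad D_{t+1}=1-z_{t+1}+\rho_t\Big(D_t+\frac{1-e^{-4k^2D_t}}{4k^2T}\Big).$$
The normalized kernels are bounded by $1$ and converge pointwise in both limits, so their eigenvalues converge. It suffices to prove the bound, with room to spare, for $\Theta_\infty$.

**Step 3: the eigenvalues.** We have $\Theta_\infty(x,x)\le eT$. By induction, all nonconstant coefficients of $-D_t$ are nonnegative. Hence all coefficients of $e^{-4k^2D_t}$ are nonnegative. Keeping one term in the expansion of $\Theta_\infty$ gives
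$$\lambda_t\ge\frac1{eT^2}\Big(\prod_{s=t}^T\rho_s\Big)\lambda_t[e^{-4k^2D_t}].$$
Write $D_t=1-z_t+D$, where $D$ depends only on earlier coordinates. Since $D_{s+1}\le1-z_{s+1}+\rho_s(1+1/T)D_s$ and $\rho_s$ increases,
$$D\le e\sum_{u<t}\rho_t^{\,t-u}(1-z_u).$$
The factor $e^{-4k^2(1-z_t)}$ is the generating function of a Poisson variable with mean $4k^2$. Lemma 3(i) and (iii) give
$$\lambda_t[e^{-4k^2D_t}]\ge ck^{-d-(1+o(1))d/\alpha_t}.$$
Finally, $d/\alpha_t=\sqrt{2dt}$ and $\sum_{s=t}^T\alpha_s\le\sqrt d+\sqrt{2dT}-\sqrt{2dt}$. Therefore $\lambda_t\ge k^{-(1+o(1))\sqrt{2dT}}$ for all $t$. ∎

### B.3 Proof for Theorem 3(b)

Put $B=4T^2$, $\alpha=\sqrt{d/T}$ and $\rho=k^{-\alpha}$. Then $q_t=B\sum_{i=0}^{t-1}\rho^i\in[B,TB]$. Up to a positive factor, (2) equals
$$\kappa_1(c_T)+\sum_{u=1}^T\frac{\rho^{T-u}q_u}{q_T}\,c_u\prod_{s=u}^T\kappa_0(c_s),$$
which is at most $T+1$ on the diagonal.

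By (7), $D_t=q_t(1-c_t)$ has the form $1-z_t+D$ with
$$0\le D\le\sum_{u<t}\rho^{t-u}(1-z_u)\le2T.$$
At $z=0$ this gives $c_t\ge1-1/B$, and hence $\kappa_0(c_t)\ge1-1/(2T)$. The constant coefficient of $c_t\prod_{s>t}\kappa_0(c_s)$ is therefore at least $1/2$. Keep only the summand $u=t$ and apply Lemma 3(ii) and (iii):
$$\lambda_t\ge\frac{\rho^T}{2T(T+1)}\lambda_t[\kappa_0(c_t)]\ge cT^{-7/2}k^{-d-1-\alpha T-(1+o(1))d/\alpha}=k^{-(2+o(1))\sqrt{dT}}.\qquad∎$$

### B.4 Proof for Theorem 4

Let $B=4T^2$. Take $(\sigma_w^2,\sigma_u^2,\sigma_b^2)=(0,m,1)$ in the first layer and $(2,1,B-1)$ in the second. The first layer has variance $2$ and correlation $\bar z_t=(1+z_t)/2$. The second has variance $q_t=tB$, and its correlation satisfies
$$q_tc_t=q_{t-1}\kappa_1(c_{t-1})+\kappa_1(\bar z_t)+B-1,\qquad q_0=0.$$
With $\sigma_v^2=2$, the multi-layer formula of [1] reads
$$\Theta=q_T\kappa_1(c_T)+\sum_{t=1}^T\big(q_tc_t+\bar z_t\kappa_0(\bar z_t)\big)\prod_{s=t}^T\kappa_0(c_s).$$
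Thus $\Theta(x,x)\le12T^4$. By (7) and induction, $q_t(1-c_t)\le t$, so $c_t\ge1-1/B$. Each product $\prod_{s\ge t}\kappa_0(c_s)$ then has constant coefficient at least $1/2$. It follows that $\Theta$ dominates $\kappa_0(\bar z_t)/4$ coefficientwise. Lemma 3(ii), with $q=2$ and $D=0$, completes the proof. ∎

## C Proof for Corollary 1

Each of the three methods gives $\|g\|_{\mathcal H}^2\le sM$:

- For gradient flow, $\int_0^s\|\dot g\|_{\mathcal H}^2\le\mathcal L(0)=M/2$. Apply Cauchy–Schwarz.
- For gradient descent with step $\eta$, the descent lemma gives $\|g_{j+1}-g_j\|_{\mathcal H}^2\le2\eta(\mathcal L(g_j)-\mathcal L(g_{j+1}))$. Hence $\|g_J\|_{\mathcal H}^2\le J\eta M$. The Gram matrix has unit diagonal, so $\eta\le N$.
- For ridge regression, compare the objective with its value at zero.

Let $\Theta^\circ$ be $\bar\Theta$ with $z_0$ set to zero, and let $\mathcal H^\circ$ be its Hilbert space. The trained function $g=\sum_i\omega_i\bar\Theta(\cdot,x^i)$ agrees almost everywhere with $g^\circ=\sum_i\omega_i\Theta^\circ(\cdot,x^i)$. The difference $\bar\Theta-\Theta^\circ$ is a nonnegative multiple of $1_{x=x'}$, so $\|g^\circ\|_{\mathcal H^\circ}\le\|g\|_{\mathcal H}$.

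Let $\Pi$ be the projection onto the orthonormal functions $Y(x_t)$ with $\lambda_t<k^{-A}$. Then $\|\Pi f^\star\|\ge\sqrt\varepsilon$. Mercer's theorem for the continuous kernel $\Theta^\circ$ gives $\|\Pi g\|\le k^{-A/2}\|g\|_{\mathcal H}$. Hence
$$\tfrac12\sqrt\varepsilon\ge\|g-f^\star\|\ge\sqrt\varepsilon-k^{-A/2}\|g\|_{\mathcal H},$$
which proves the first claim.

For the converse, $\|f^\star\|_{\mathcal H}^2=\frac1T\sum_t\lambda_t^{-1}\le k^A$. For a kernel bounded by $1$ and noiseless labels from $f^\star\in\mathcal H$, [13, Theorem 1] bounds the expected squared error of ridge regression with parameter $\gamma$ by $(1+1/(\gamma N))^2\gamma\|f^\star\|_{\mathcal H}^2$. Take $\gamma=1/N$. ∎
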